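# Estimating the index of increase from deterministic, randomized and sequential observation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index of increase of a function with a $\gamma$-Hölder derivative is known to be estimable from $n$ noisy measurements at the rate $n^{-\gamma/(2\gamma+3)}$. We show that, under the same assumptions on the function and the errors, $n$ measurements at suitably randomized times give the rate $n^{-\gamma/(2\gamma+2)}$, and that no choice of times does better. More generally, we find the minimax rates for deterministic, randomized and sequential times, for every $\gamma>0$ and every margin exponent $0\le\kappa<1/\gamma$ of the derivative. When $\kappa>0$, the three rates have different exponents. The deterministic rate also improves on the known one, and it is attained on the regular grid by an estimator that adapts to both $\gamma$ and $\kappa$. The error distribution is unknown and needs only a finite variance.

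*Key words and phrases:* index of increase, total variation, measurement errors, experimental design, multilevel sampling, minimax rate.

*MSC:* 62G05, 62G08, 62G20, 62K05, 62L05.

## 1 Introduction

Functions arising in insurance, economics and education are often monotonic only in part. Davydov and Zitikis (2017) quantify this by the index of increase, which is the share of upward movement in the total variation. For applications we refer to Chen and Zitikis (2017) and Gribkova and Zitikis (2018).

Chen, Davydov, Gribkova and Zitikis (2018, Theorem 4.1) estimate the index from $n$ equally spaced measurements with i.i.d. errors of finite variance. They average the data within about $n^\alpha$ groups. When the derivative is $\gamma$-Hölder, $0<\gamma\le1$, their best choice of $\alpha$ gives the rate
$$O_{\mathbf P}\big(n^{-\gamma/(2\gamma+3)}\big).\tag{1.1}$$

The closest optimality theory concerns the $L_1$-norm of a signal in Gaussian white noise. For Hölder smoothness $s$, Lepski, Nemirovski and Spokoiny (1999) obtain the rate $(n\log n)^{-s/(2s+1)}$, with a lower bound that matches up to logarithms. Han, Jiao and Mukherjee (2020) prove this rate optimal over larger Besov balls and leave the Hölder case open. Cai and Low (2011) and Collier, Comminges and Tsybakov (2020) treat normal means. The counterpart of these rates for a derivative would be $(n\log n)^{-\gamma/(2\gamma+3)}$.

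These works take the observation scheme as given. For recovering a Hölder function itself, choosing the observation points does not improve the rate (Castro, Willett and Nowak, 2005). For the index of increase it does. We prove that the following rates are minimax, where $\kappa$ measures how rarely the derivative is near zero and $\kappa=0$ imposes no restriction.

| Times | Minimax rate | Case $\gamma=1$, $\kappa=0$ |
|---|---|---|
| deterministic | $\rho_n^{\rm det}=\big(n^{-\gamma/(2\gamma+3)}(\log n)^{-(\gamma+3)/(2\gamma+3)}\big)^{1+\kappa}$ | $n^{-1/5}(\log n)^{-4/5}$ |
| randomized | $\rho_n^{\rm ran}=n^{-\gamma(1+\kappa)/(2\gamma+2+\gamma\kappa)}$ | $n^{-1/4}$ |
| sequential | $\rho_n^{\rm seq}=n^{-\gamma(1+\kappa)/(2\gamma+2)}$ | $n^{-1/4}$ |

Every entry is of smaller order than both (1.1) and $(n\log n)^{-\gamma/(2\gamma+3)}$. The first row uses exactly the data of Chen et al. (2018). The other two use the same number of measurements, placed differently.

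Section 2 describes the index and the function classes, and Section 3 the observation schemes. Section 4 establishes the randomized and sequential rates, and Section 5 the rate on the regular grid. The matching lower bounds are in Section 6, and Section 7 summarizes.

## 2 The index of increase

Let $\lambda$ be the Lebesgue measure. For a non-constant, absolutely continuous $h$ on $[0,1]$, put $V=\int_0^1|h'|\,d\lambda$ and $D=h(1)-h(0)$. The index is
$$\mathrm I(h)=\frac{\int_0^1(h')_+\,d\lambda}{\int_0^1|h'|\,d\lambda}=\frac12+\frac{D}{2V}.\tag{2.1}$$

Throughout, $\gamma>0$, $0\le\kappa<1/\gamma$, $L\ge1$ and $p=\lceil\gamma\rceil$. The class $\mathcal H=\mathcal H(\gamma,\kappa,L)$ consists of the functions satisfying:

- **(H1)** $|h^{(j)}|\le L$ for $0\le j\le p$, and $|h^{(p)}(t)-h^{(p)}(s)|\le L|t-s|^{\gamma+1-p}$;
- **(H2)** $V\ge1/L$;
- **(H3)** $\lambda\{t:|h'(t)|\le u\}\le Lu^\kappa$ for all $u>0$.

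Condition (H3) is the margin condition of Mammen and Tsybakov (1999), applied to $h'$. It is void when $\kappa=0$. Hence every non-constant function covered by (1.1) belongs to some $\mathcal H(\gamma,0,L)$.

The letters $c$ and $C$ denote positive constants that depend only on $\gamma,\kappa,L,p$ and the noise level $\sigma$ introduced below. By Taylor's formula, on every interval of length $b$ there is a polynomial $P$ of degree at most $p$ such that
$$|h-P|\le Lb^{\gamma+1},\qquad |h'-P'|\le Lb^\gamma.\tag{2.2}$$

Given estimators $\widehat V$ and $\widehat D$, let $\widehat{\mathrm I}$ be $1/2+\widehat D/(2\widehat V)$ truncated to $[0,1]$, with $\widehat{\mathrm I}=1/2$ if $\widehat V\le0$. Then
$$|\widehat{\mathrm I}-\mathrm I(h)|\le2L\big(|\widehat V-V|+|\widehat D-D|\big).\tag{2.3}$$
Indeed, if $\widehat V<V/2$, then the right-hand side is at least $1$. Otherwise the bound follows from $|D|\le V$ and $\widehat V\ge1/(2L)$.

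The variation of $h$ is hard to estimate only where $h'$ is small. The next lemma counts such places.

**Lemma 2.1.** *Let $h\in\mathcal H$, and divide $[0,1]$ into $M$ closed cells $Q$ of length $b=1/M$. For every $x\ge1$, at most $Cx^\kappa M^{1-\gamma\kappa}$ cells satisfy $\min_Q|h'|\le xb^\gamma$. Consequently, with $x_Q:=1+b^{-\gamma}\min_Q|h'|$,*
$$\sum_Q x_Q^{-\kappa-1}\le CM^{1-\gamma\kappa}.\tag{2.4}$$

*Proof.* Write $f=h'$. In every second cell among those counted, choose a point where $|f|\le xb^\gamma$. These points are at least $b$ apart. Split them into consecutive groups of $p+1$, discarding at most $p$ points.

Consider a group $u_0<\dots<u_p$, and put $w=u_p-u_0\ge b$. Newton's formula gives
$$f(t)=\sum_{j=0}^{p-1}f[u_0,\dots,u_j]\prod_{i<j}(t-u_i)+\big(f[u_0,\dots,u_{p-2},t]-f[u_0,\dots,u_{p-1}]\big)\prod_{i<p-1}(t-u_i).$$
On $[u_0,u_p]$, the $j$th summand is bounded by $Cxb^{\gamma-j}w^j\le Cxw^\gamma$, because $j<\gamma$. The last term is bounded by $Lw^\gamma$, by (H1) and the mean-value theorem for divided differences. Hence $|f|\le Cxw^\gamma$ on $[u_0,u_p]$.

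These intervals are disjoint. By (H3), at most $Cx^\kappa(2^jb)^{\gamma\kappa-1}$ of them have length in $[2^jb,2^{j+1}b)$. Since $\gamma\kappa<1$, summing over $j\ge0$ proves the first assertion. Bound (2.4) follows by grouping the cells according to $2^j\le x_Q<2^{j+1}$. ∎

## 3 Observation times and their choice

We observe
$$Y_i=h(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are i.i.d. with mean zero and variance at most $\sigma^2$, $\sigma>0$. Let $\zeta$ be an auxiliary random element independent of the errors. We call the scheme

- *deterministic* if the $t_i\in[0,1]$ are fixed numbers, as in the regular grid $t_i=(i-1)/(n-1)$;
- *randomized* if they are functions of $\zeta$;
- *sequential* if each $t_i$ is a function of $\zeta$ and $Y_1,\dots,Y_{i-1}$.

A randomized scheme is drawn up before the experiment, so it can be carried out in chronological order. Sequential schemes suit situations where $t$ is a controllable input, such as a dose or a price.

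Here is the intuition behind randomization. Resolving $h'$ to within $b^\gamma$ on a cell of length $b$ takes about $b^{-2\gamma-2}$ measurements. Doing so on all cells takes $b^{-2\gamma-3}$, which leads to (1.1). However, $V$ is a sum over cells, and the change in this sum caused by halving the cells can be estimated from a random sample of them. The changes shrink as the cells do, so at the finest scale a bounded number of cells suffices. This suggests the total cost $b^{-2\gamma-2}$.

## 4 Rates for randomized and sequential times

**Theorem 4.1.** *There are a randomized scheme and a sequential scheme, each with at most $n$ measurements, and corresponding estimators such that*
$$\sup_{h\in\mathcal H}\mathbf E|\widehat{\mathrm I}^{\rm ran}-\mathrm I(h)|\le C\rho_n^{\rm ran},\qquad \sup_{h\in\mathcal H}\mathbf E|\widehat{\mathrm I}^{\rm seq}-\mathrm I(h)|\le C\rho_n^{\rm seq}.$$
*The schemes and the estimators depend only on $n$, $\gamma$ and $\kappa$.*

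For example, if $h''$ is bounded, then precision $\epsilon$ requires of the order of $\epsilon^{-4}$ measurements, whereas (1.1) calls for $\epsilon^{-5}$.

The construction adapts three devices from simulation:

- multilevel Monte Carlo (Heinrich, 1998; Giles, 2008);
- antithetic differences for nested expectations (Bujok, Hambly and Reisinger, 2015; Giles and Goda, 2019);
- splitting of weighted particles, with its martingale analysis (Del Moral, 2004).

### 4.1 The estimator

Put $\eta=(1-\gamma\kappa)/(\kappa+2)$, and fix an integer $r>\kappa+1+\gamma(1+\kappa)/\eta$. For a depth $J\ge1$, let
$$W=2^{J(2\gamma+2+\gamma\kappa)}\ \text{ (randomized case)},\qquad W=2^{J(2\gamma+2)}\ \text{ (sequential case)},$$
and set
$$n_l=2^{\lceil(2\gamma+2)l\rceil},\qquad q_l=2^{\eta(J-l)},\qquad k_l=\lceil W/(q_ln_{l+1})\rceil .$$

A *reading* at $t$ is the median of $2r+3$ fresh measurements at $t$.

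Let $\mathcal D_l$ be the family of closed dyadic cells of length $2^{-l}$, and denote the halves of a cell $Q$ by $Q'$ and $Q''$. The *nodes* of $Q$ are its $p+1$ equally spaced points, end-points included. For values $y$ at the nodes, let $\mathcal P_Qy$ be the interpolating polynomial, and let
$$v_Q(y)=\int_Q|(\mathcal P_Qy)'|\,d\lambda .$$

To *probe* $Q\in\mathcal D_l$, take $n_{l+1}$ readings at each of the $2p+1$ nodes of $Q'$ and $Q''$, which include the nodes of $Q$. Let $\bar y$ be the vector of node averages. Split the readings at each node into $R=n_{l+1}/n_l$ equal batches, with vectors of averages $\bar y_1,\dots,\bar y_R$. The probe returns
$$\hat d(Q)=v_{Q'}(\bar y)+v_{Q''}(\bar y)-\frac1R\sum_{j=1}^Rv_Q(\bar y_j),$$
where the last term is omitted when $l=0$. It also returns an indicator $A(Q)$. In the randomized case $A(Q)=1$. In the sequential case
$$A(Q)=\mathbf 1\{\hat x_Q\le q_l\},\qquad \hat x_Q=1+2^{l\gamma}\min_Q|(\mathcal P_Q\bar y_1)'| .$$

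Let $\mu_0$ be the unit mass on $\mathcal D_0$. For $l=0,\dots,J-1$, perform the following steps.

1. Let $z_l$ be the total mass of $\mu_l$. If $z_l=0$, stop, and regard all remaining terms as zero.
2. Draw $Q_{l,1},\dots,Q_{l,k_l}$ independently from $\mu_l/z_l$. Probe each of them afresh, obtaining $(\hat d_{l,i},A_{l,i})$.
3. Form the measure $\mu_{l+1}$ on $\mathcal D_{l+1}$ by placing, for every $i$ with $A_{l,i}=1$, the mass $z_l/k_l$ on each half of $Q_{l,i}$.

Finally, set
$$\widehat V=\sum_{l=0}^{J-1}\frac{z_l}{k_l}\sum_{i=1}^{k_l}\hat d_{l,i},$$
and let $\widehat D$ be the difference between the averages of $\lceil W\rceil$ readings at $1$ and at $0$. In the randomized case, the probed cells do not depend on the data, as required.

Since $k_ln_{l+1}\le W/q_l+n_{l+1}$ and $n_J\le2W$, the number of measurements never exceeds $C_0W$, where $C_0=C_0(\gamma,\kappa)$. We take the largest $J$ for which $C_0W\le n$, so that $W\asymp n$. For the finitely many $n$ without such a $J$, we put $\widehat{\mathrm I}=1/2$.

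Exact repetition of times is not essential in the randomized scheme. Moving each time by at most $1/n$ changes each reading by at most $L/n$. Since $z_l=2^l$, this changes $\widehat V$ and $\widehat D$ by at most $C2^J/n\le Cn^{-1/2}$, which does not affect the rate.

### 4.2 Proof of Theorem 4.1

The error of a reading exceeds $u$ in absolute value with probability at most $2^{2r+3}(\sigma/u)^{2r+4}$. Its moment of order $2r+2$ is therefore bounded by $C$. Its mean does not depend on $t$, and all our statistics are unchanged when a constant is added to every reading. We may thus assume that this mean is zero.

For $Q\in\mathcal D_l$, write $u(Q)=\mathbf Ev_Q(\bar y_1)$ and $a(Q)=\mathbf EA(Q)$, and let $x_Q$ be as in Lemma 2.1. Let $\|\cdot\|_2$ denote the $L_2(\mathbf P)$-norm.

**Lemma 4.1.** *For $Q\in\mathcal D_l$ and $b=2^{-l}$, we have*
$$\|\hat d(Q)\|_2\le Cb^{\gamma+1}x_Q^{-r},\qquad \Big|u(Q)-\int_Q|h'|\,d\lambda\Big|\le Cb^{\gamma+1}x_Q^{-r}.\tag{4.1}$$
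*In the sequential case, we also have*
$$a(Q)\le C(q_l/x_Q)^{\kappa+1},\qquad 1-a(Q)\le C(x_Q/q_l)^{r-\kappa-1}.\tag{4.2}$$

*Proof.* A probe involves $R+2\le C$ interpolating polynomials. Let $b^\gamma\xi$ be the largest uniform distance between $h'$ and the derivative of one of them, on the corresponding cell. Interpolation reproduces polynomials of degree $p$, so (2.2) gives
$$\sup_Q|(\mathcal P_Qy)'-h'|\le Cb^\gamma+Cb^{-1}\max_{\text{nodes}}|y-h|,$$
and likewise on $Q'$ and $Q''$. Each average contains at least $b^{-2\gamma-2}$ readings. The Marcinkiewicz–Zygmund inequality therefore yields
$$\mathbf E(1+\xi)^{2r+2}\le C.\tag{4.3}$$

For $l=0$, the first bound in (4.1) follows from $|\hat d(Q)|\le L+\xi$ and $x_Q\le1+L$. For $l\ge1$, we have $|\hat d(Q)|\le2b^{\gamma+1}\xi$. If $1+\xi<x_Q$, then all the interpolants are monotonic in the same direction as $h$. Their variations are then differences of end-point values, and $\hat d(Q)=0$ because $\bar y$ is the mean of the $\bar y_j$. Hence
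$$|\hat d(Q)|\le2b^{\gamma+1}\xi\,\mathbf 1\{1+\xi\ge x_Q\}\le2b^{\gamma+1}(1+\xi)^{r+1}x_Q^{-r},\tag{4.4}$$
and (4.3) gives the first bound.

The second bound in (4.1) is immediate from (4.3) when $x_Q=1$. Otherwise $h'$ has a constant sign on $Q$. The increment of $\bar y_1$ over $Q$, multiplied by this sign, has mean $\int_Q|h'|\,d\lambda$. By the preceding argument, it differs from $v_Q(\bar y_1)$ by at most the right-hand side of (4.4). Taking expectations proves the bound.

Finally, $|\hat x_Q-x_Q|\le\xi$, so both $\hat x_Q/x_Q$ and $x_Q/\hat x_Q$ are at most $1+\xi$. Markov's inequality and (4.3) give (4.2). ∎

*Proof of Theorem 4.1.* Put $N_l=2^{l(1-\gamma\kappa)}$ and $\epsilon_J=2^{-J\gamma(1+\kappa)}$. Then $\epsilon_J$ has the order of $\rho_n^{\rm ran}$ or $\rho_n^{\rm seq}$, according to the case. Since $\mathbf E|\widehat D-D|\le CW^{-1/2}\le C\epsilon_J$, by (2.3) it suffices to prove $\mathbf E|\widehat V-V|\le C\epsilon_J$.

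A dyadic subcell $\widetilde Q$ of $Q\in\mathcal D_l$ satisfies $x_{\widetilde Q}\ge x_Q$. Thus (4.1) implies
$$S(Q):=\sum_{\widetilde Q\subseteq Q}\|\hat d(\widetilde Q)\|_2\le Cx_Q^{-r}\sum_{j\ge0}2^j2^{-(l+j)(\gamma+1)}\le C2^{-l(\gamma+1)}x_Q^{-r}.\tag{4.5}$$
Define $T=0$ on $\mathcal D_J$ and, on the coarser levels,
$$U(Q)=\hat d(Q)+A(Q)\big(T(Q')+T(Q'')\big),\qquad T(Q)=\mathbf EU(Q).$$
By induction, $|T(Q)|\le\|U(Q)\|_2\le S(Q)$.

Let $\pi(Q)$ be the product of $a$ over the dyadic cells strictly containing $Q$. Given the history before level $l$, the mean of $\mu_{l+1}(Q')$ is $a(Q)\mu_l(Q)$, and the same holds for $Q''$. From this and the recursion for $T$, we obtain
$$\mathbf E\mu_l(Q)=\pi(Q)\le1,\qquad T([0,1])=\sum_{l<J}\sum_{Q\in\mathcal D_l}\pi(Q)\,\mathbf E\hat d(Q).\tag{4.6}$$

*The deterministic part.* We have $\mathbf E\hat d(Q)=u(Q')+u(Q'')-u(Q)$, without the last term when $l=0$. With $\pi$ replaced by $1$, the double sum in (4.6) therefore telescopes to $\sum_{Q\in\mathcal D_J}u(Q)$. By (4.1) and (2.4), this is within $C2^{-J(\gamma+1)}N_J=C\epsilon_J$ of $V$.

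In the randomized case, $\pi=1$. In the sequential case, $1-\pi(Q)$ is at most the sum of $1-a$ over the cells strictly containing $Q$. By (4.2), (4.5) and (2.4), replacing $\pi$ by $1$ changes the double sum by at most
$$\sum_{l<J}\sum_{Q\in\mathcal D_l}(1-a(Q))S(Q)\le C\sum_{l<J}2^{-l\gamma(1+\kappa)}q_l^{-(r-\kappa-1)}\le C\epsilon_J,$$
where the last step uses the choice of $r$. In both cases, $|T([0,1])-V|\le C\epsilon_J$.

*The random part.* Let $\Theta_l=\sum_Q\mu_l(Q)T(Q)$, and let $U_{l,i}$ be the value of $U$ at the $i$th probe of level $l$. By the definition of $\mu_{l+1}$,
$$\frac{z_l}{k_l}\sum_iU_{l,i}=\frac{z_l}{k_l}\sum_i\hat d_{l,i}+\Theta_{l+1}.$$
Since $\Theta_0=T([0,1])$ and $\Theta_J=0$, it follows that
$$\widehat V-T([0,1])=\sum_{l<J}X_l,\qquad X_l:=\frac{z_l}{k_l}\sum_iU_{l,i}-\Theta_l .$$
Given the history before level $l$, the $U_{l,i}$ are i.i.d., and $X_l$ has mean zero and variance at most $(z_l/k_l)\sum_Q\mu_l(Q)S(Q)^2$. The Cauchy–Schwarz inequality, (4.6), (4.5) and (2.4) give
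$$\mathbf E|X_l|\le\Big(\frac{\mathbf Ez_l}{k_l}\sum_{Q\in\mathcal D_l}S(Q)^2\Big)^{1/2}\le C\Big(\frac{q_lN_l\,\mathbf Ez_l}{W}\Big)^{1/2}.$$

In the randomized case, $z_l=2^l$ and $q_lN_l\le N_J$. Therefore
$$\sum_l\mathbf E|X_l|\le C(2^JN_J/W)^{1/2}=C\epsilon_J.$$

In the sequential case, $z_0=1$, and for $l\ge1$ bounds (4.2) and (2.4) give
$$\mathbf Ez_l\le2\sum_{Q\in\mathcal D_{l-1}}a(Q)\le Cq_l^{\kappa+1}N_l.$$
Since $q_l^{\kappa+2}N_l=N_J$, we obtain
$$\sum_l\mathbf E|X_l|\le C\sum_l(N_JN_l/W)^{1/2}\le CN_JW^{-1/2}=C\epsilon_J.$$
This completes the proof. ∎

## 5 Confidence rectangles and the rate on the regular grid

We now return to $t_i=(i-1)/(n-1)$. In this section, $p$ may be any fixed integer with $p\ge\gamma$.

**Theorem 5.1.** *There is an estimator $\widehat{\mathrm I}^{\rm det}$, constructed from the data, $p$ and $\sigma$ only, such that for all $\gamma\in(0,p]$, $\kappa\in[0,1/\gamma)$ and $L\ge1$,*
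$$\sup_{h\in\mathcal H}\mathbf P\big(|\widehat{\mathrm I}^{\rm det}-\mathrm I(h)|>C\rho_n^{\rm det}\big)\to0 .$$

For a fixed function and error distribution, as in (1.1), even $\sigma$ is not needed. The statistic $s_n^2=\sum_i(Y_i-Y_{i-1})^2/(2n)$ converges in probability to the error variance. With probability tending to one, $\lceil s_n\rceil+1$ therefore takes one of two fixed values, each a valid $\sigma$. Hence, with $p=1$, a fully data-driven estimator replaces (1.1) by $O_{\mathbf P}(\rho_n^{\rm det})$.

We approximate $|y|$ by smooth functions, as do Lepski et al. (1999), and estimate powers by products of independent copies, as in Nemirovski (2000). The additional logarithmic gain comes from expanding to lower degrees at finer scales. We also use medians of means (Nemirovsky and Yudin, 1983) and intersections of confidence sets (Goldenshluger and Nemirovski, 1997).

### 5.1 The estimator

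**Brackets for $|y|$.** Fix an even Schwartz probability density $\phi$ whose Fourier transform vanishes outside $[-1,1]$. For instance, normalize the squared Fourier transform of a smooth even bump on $[-1/2,1/2]$. Put $F^+=|\cdot|*\phi$. The function
$$\Gamma(y)=F^+(y)-|y|=2\int(s-|y|)_+\phi(s)\,ds$$
is positive, decreases in $|y|$, and decays faster than any power. Moreover,
$$(\Gamma*\phi)(y)\ge\Gamma(\max\{|y|,1\})\int_0^1\phi\ge\Gamma(y)\frac{\Gamma(1)}{\Gamma(0)}\int_0^1\phi.$$
Hence some constant multiple $G$ of $\Gamma*\phi$ dominates $\Gamma$. With $F^-=F^+-G$, we have $F^-\le|\cdot|\le F^+$, and $G$ decays faster than any power.

Both functions $F=F^\pm$ are even and Lipschitz. The Fourier transform of $F''$ is bounded and supported in $[-1,1]$. Consequently, for a bounded function $\omega$,
$$F(y)=F(0)+\int_0^1\frac{1-\cos uy}{u^2}\,\omega(u)\,du,\qquad \sup_{k\ge0}|F^{(k)}(0)|<\infty.\tag{5.1}$$

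**Groups of observations.** Let $n$ be large, $m=\lceil\log n\rceil$ and $J=\lceil(\log n)^{1/4}\rceil$. For $0\le a\le J+1$ and $1\le k\le m$, let $\mathcal G_{a,k}$ consist of the indices $i\le n$ of the form $m(2^a(2j-1)-1)+k$, $j\ge1$. These groups are disjoint. The times in $\mathcal G_{a,k}$ run through $[0,1]$ with step $\Delta_a=2^{a+1}m/(n-1)$.

Fix a power of two $M\le n^{1/3}$ and an integer $1\le K\le m/20$. Put
$$b=1/M,\qquad \delta=B\sigma\sqrt{mM^3/n},\qquad \tau=\delta/K,\qquad d_l=\lfloor16K/(l+1)^3\rfloor+J,$$
where $B$ is a sufficiently large constant depending only on $p$. Note that $d_l\le m$.

Let $\Pi_l$ be the orthogonal projection onto piecewise polynomials of degree at most $p$ on $2^lM$ equal, disjoint intervals. Let $\Lambda_l(x,t)$ be its kernel. Taking derivatives piecewise, define for $0\le l\le J$
$$\hat h_l^{a,k}(x)=\Delta_a\sum_{i\in\mathcal G_{a,k}}\Lambda_l(x,t_i)Y_i,\qquad Z_{l,k}=\tau^{-1}\big(\hat h_l^{l+1,k}-\hat h_{l-1}^{l+1,k}\big)',$$
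where $\hat h_{-1}^{a,k}=0$. Then set
$$\widehat P^\pm=\sum_{j_0=0}^{d_0}\cdots\sum_{j_J=0}^{d_J}(F^\pm)^{(j_0+\dots+j_J)}(0)\prod_{l=0}^J\frac{Z_{l,1}\cdots Z_{l,j_l}}{j_l!}.\tag{5.2}$$

**A pilot estimate.** Below, "cells" are the $M$ intervals of length $b$. In each cell, take the $p$ points dividing it into $p+1$ equal parts. At each point compute the median over $k$ of $(\hat h_0^{0,k})'$. Let $\tilde g$ interpolate these medians, cell by cell, with degree at most $p-1$.

Let $\mathcal E=\{|\tilde g|\le\delta\}$. Let $s$ be the sign of $\tilde g$ on $[0,1]\setminus\mathcal E$, and zero elsewhere. Then
$$\int_0^1sh'\,d\lambda=\sum_zc_zh(z),\qquad c_z=s(z-)-s(z+),$$
where $z$ runs over the jumps of $s$. There are at most $2p$ jumps per cell. Call a cell *active* if it is the first or the last one, or if its closure contains a jump of $s$ or a point of $\mathcal E$. Let $N$ be the number of active cells.

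**Rectangles.** Put
$$\widehat V^\pm=\sum_zc_z\hat h_J^{1,1}(z)+\tau\int_{\mathcal E}\widehat P^\pm d\lambda,\qquad \widetilde D=\hat h_J^{1,1}(1)-\hat h_J^{1,1}(0),$$
$$R=b\delta\big(Ne^{-\sqrt J}+\sqrt N\,e^{56K+8J^3}\big),\qquad \mathcal C_{M,K}=[\widehat V^--R,\widehat V^++R]\times[\widetilde D-R,\widetilde D+R].$$
Choose the smallest $M_0$, among the permitted values of $M$, for which $\bigcap_{M\ge M_0}\bigcap_K\mathcal C_{M,K}$ is non-empty. Let $(\widehat V,\widehat D)$ be the centre of this intersection, or $(0,0)$ if there is no such $M_0$. This defines $\widehat{\mathrm I}^{\rm det}$.

### 5.2 Proof of Theorem 5.1

**Lemma 5.1.** *Let $|y_l|\le2K/(l+1)^3$ for $0\le l\le J$. Let $Z_{l,k}$ be independent random variables with*
$$|\mathbf EZ_{l,k}-y_l|\le2Kn^{-1/4},\qquad \|Z_{l,k}\|_2\le4^{l+1}K.$$
*Then, for large $n$, expression (5.2) satisfies*
$$\Big|\mathbf E\widehat P^\pm-F^\pm\Big(\sum_ly_l\Big)\Big|\le CJe^{-J},\qquad \|\widehat P^\pm\|_2\le Ce^{56K+7J^3}.$$

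*Proof.* We drop the superscripts. Let $P$ be (5.2) with every $Z_{l,k}$ replaced by $y_l$, and let $\exp_d$ be the Taylor polynomial of degree $d$ of the exponential. By (5.1),
$$P=F(0)+\int_0^1\Big(1-\operatorname{Re}\prod_l\exp_{d_l}(\mathrm iuy_l)\Big)\frac{\omega(u)}{u^2}\,du .$$
Since $d_l+1\ge8|y_l|$ and $d_l\ge J$, for $0\le u\le1$ we have
$$|\exp_{d_l}(\mathrm iuy_l)-e^{\mathrm iuy_l}|\le\frac{|uy_l|^{d_l+1}}{(d_l+1)!}\le u^2(e/8)^{d_l+1}\le u^2e^{-J}.$$
The product is therefore within $(1+u^2e^{-J})^{J+1}-1\le Cu^2Je^{-J}$ of $e^{\mathrm iu\sum y_l}$. Thus $|P-F(\sum y_l)|\le CJe^{-J}$.

Next, $\sum|y_l|\le3K\le3m/20$. Comparing $\mathbf E\widehat P$ with $P$ term by term gives
$$|\mathbf E\widehat P-P|\le Ce^{3K}\big(e^{2(J+1)Kn^{-1/4}}-1\big)\le n^{-1/10+o(1)}\le e^{-J}.$$
This proves the first bound.

Independence and the triangle inequality give
$$\|\widehat P\|_2\le C\prod_l\sum_{j\le d_l}\frac{(4^{l+1}K)^j}{j!}\le C\prod_l8^{(l+1)d_l}\exp(2^{-l-1}K).$$
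The second bound follows because $\sum_l(l+1)d_l\le(8\pi^2/3)K+3J^3$. ∎

*Proof of Theorem 5.1.* All bounds below hold for large $n$, uniformly in $h$, $M$ and $K$.

*Step 1: the linear estimates.* Put $w=b2^{-l}$. The kernel $\Lambda_l(x,t)$ vanishes unless $x$ and $t$ lie in the same interval of length $w$. There it is a rescaled polynomial, so $|\partial_x^j\partial_t^i\Lambda_l|\le C_pw^{-1-i-j}$ for $i,j\in\{0,1\}$, where $C_p$ denotes constants depending only on $p$.

The error of a Riemann sum is at most its step times the total variation of the integrand. Also, an interval of length $w$ contains at most $2w/\Delta_a$ times of a group. For $j\in\{0,1\}$, we thus have
$$\big|\mathbf E(\hat h_l^{a,k})^{(j)}-(\Pi_lh)^{(j)}\big|\le C\Delta_aw^{-1-j}\le n^{-1/4}b^{1-j}\delta,\tag{5.3}$$
$$\operatorname{sd}\big((\hat h_l^{a,k})^{(j)}\big)\le C_p\sigma(\Delta_a/w)^{1/2}w^{-j}\le C_pB^{-1}2^{(a+l)/2+jl}b^{1-j}\delta.\tag{5.4}$$
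In (5.3) we used $M\le n^{1/3}$ and $2^J=n^{o(1)}$.

Write $g_l=(\Pi_lh)'$. By (2.2), there is a constant $C_1$ such that
$$|g_l-h'|\le C_1w^\gamma,\qquad |\Pi_lh-h|\le C_1w^{\gamma+1}.\tag{5.5}$$
Call $M$ *admissible* if $2C_1b^\gamma\sup_{l\ge0}(l+2)^32^{-l\gamma}\le\delta$. The admissible values are those with $M\ge M_*$, where
$$M_*\asymp(n/\log n)^{1/(2\gamma+3)}=o(n^{1/3}).$$
For these values, $|g_l-h'|\le\delta/(2(l+2)^3)$.

*Step 2: the pilot.* Each estimate entering a median lies within ten standard deviations of its mean with probability at least $0.99$. The probability that at least half of the $m$ estimates fail to do so is at most $2^m10^{-m}\le1/n$. Over all $M$, there are at most $2pn^{1/3}$ medians.

By (5.3) and (5.4), if $B$ is large enough, then with probability tending to one we have $|\tilde g-g_0|\le\delta/2$ for all $M$. We condition on the groups $\mathcal G_{0,k}$ and assume this event.

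Let $M$ be admissible, so that $|\tilde g-h'|\le\delta$. Then $s$ is the sign of $h'$ outside $\mathcal E$, and
$$V^-\le V\le V^+,\qquad V^\pm:=\int_0^1sh'\,d\lambda+\tau\int_{\mathcal E}F^\pm(h'/\tau)\,d\lambda.$$
By (H3) and the decay of $G$,
$$V^+-V^-\le\tau\int_0^1G(h'/\tau)\,d\lambda\le C\tau\sum_{j\ge0}2^{-j(\kappa+1)}(2^j\tau)^\kappa\le C\tau^{1+\kappa}.\tag{5.6}$$

*Step 3: coverage.* For $x\in\mathcal E$, put $y_0=g_0(x)/\tau$ and $y_l=(g_l(x)-g_{l-1}(x))/\tau$ for $l\ge1$. Then $|y_l|\le2K/(l+1)^3$. By (5.3) and (5.4), $Z_{l,k}(x)$ has bias at most $2Kn^{-1/4}$ and, for large $B$, standard deviation at most $4^lK$. These variables use disjoint groups, so Lemma 5.1 applies. Since $\sum y_l=g_J(x)/\tau$, bound (5.5) gives
$$|\mathbf E\widehat P^\pm(x)-F^\pm(h'(x)/\tau)|\le C(Je^{-J}+K2^{-J\gamma})=o(e^{-\sqrt J}).$$
Likewise, $\hat h_J^{1,1}(z)$ estimates $h(z)$ with bias $o(b\delta e^{-\sqrt J})$ and standard deviation at most $C2^{J/2}b\delta$.

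The contributions of different cells are independent, and only active cells contribute. Hence each of $\widehat V^+-V^+$, $\widehat V^--V^-$ and $\widetilde D-D$ has mean $o(Nb\delta e^{-\sqrt J})$ and standard deviation at most $C\sqrt N\,b\delta e^{56K+7J^3}$. By Chebyshev's inequality, each exceeds $R$ in absolute value with probability at most $Ce^{-2J^3}$.

There are $O(J^8)$ pairs $(M,K)$. With probability tending to one, therefore, every $\mathcal C_{M,K}$ with $M\ge M_*$ contains $(V,D)$ and, by (5.6), has sides at most $C\tau^{1+\kappa}+4R$. On this event $M_0\le M_*$, and so $(\widehat V,\widehat D)\in\mathcal C_{M_*,K}$ for every $K$.

*Step 4: the rate.* Take $M=M_*$ and $K=\lfloor(1-\gamma\kappa)(\log M_*)/200\rfloor$. Then $\delta\asymp b^\gamma$ and $\tau^{1+\kappa}\asymp\rho_n^{\rm det}$.

Near an interior point where $|h'|>2\delta$, the function $s$ is constant and non-zero. Thus $\min|h'|\le2\delta$ on the closure of every active cell other than the first and the last. Lemma 2.1 gives $N\le CM_*^{1-\gamma\kappa}$, and consequently
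$$R\le C\delta^{1+\kappa}\big(e^{-\sqrt J}+M_*^{-(1-\gamma\kappa)/5}e^{8J^3}\big).$$
The bracket tends to zero faster than any power of $1/\log n$, so $R=o(\tau^{1+\kappa})$. An application of (2.3) completes the proof. ∎

## 6 Optimality

**Theorem 6.1.** *Let the errors be $\mathcal N(0,\sigma^2)$, and let $L\ge L_0(\gamma)$ be sufficiently large. There is $c>0$ such that, for all large $n$, every scheme and every estimator satisfy*
$$\sup_{h\in\mathcal H}\mathbf P\big(|\widehat{\mathrm I}-\mathrm I(h)|\ge c\rho_n\big)\ge\tfrac13 .$$
*Here $\rho_n$ is $\rho_n^{\rm det}$, $\rho_n^{\rm ran}$ or $\rho_n^{\rm seq}$, according as the scheme is deterministic, randomized or sequential.*

In particular, the regular grid is rate-optimal among deterministic schemes. When $\kappa=0$, no deterministic placement of the times improves the exponent in (1.1), so the change of scheme in Theorem 4.1 is necessary.

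The deterministic case uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011). Condition (H3) requires priors that avoid the origin. We construct them from two classical results of Bernstein, valid for polynomials $P$ of degree at most $K$, $K\ge1$, with $\|\cdot\|$ the uniform norm on $[-1,1]$:

- $\|P-|\cdot|\|\ge\beta/K$ for an absolute constant $\beta\in(0,1)$ (Bernstein, 1914);
- $|P'(x)|\le K\|P\|/\sqrt{1-x^2}$ for $|x|<1$.

**Lemma 6.1.** *Let $s=\beta/(12K)$. There are probability measures $\nu_0,\nu_1$ on $S=\{s\le|x|\le1\}$ with equal moments up to order $K$ and with $\int|x|\,d(\nu_1-\nu_0)\ge2s$.*

*Proof.* Suppose that a polynomial $P$ of degree at most $K$ is within $s$ of $|x|$ on $S$. We may take it to be even. Put $a=|P(0)|$ and $P_1(x)=(P(x)-P(0))/x$.

On $S$ we have $|P_1|\le2+a/s$. Since $P_1(0)=0$, the derivative bound gives $|P_1|\le2Ks\|P_1\|\le\|P_1\|/6$ on $[-s,s]$. Hence $\|P_1\|\le2+a/s$, and
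$$|P(x)-P(0)|\le(2s+a)/6\qquad\text{for }|x|\le s.$$
As $|P(s)|\le2s$, we get $a\le3s$, and then $|P|\le4s$ on $[-s,s]$. Thus $\|P-|\cdot|\|\le5s<\beta/K$, a contradiction.

By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ on $S$, of total variation one, annihilates all polynomials of degree at most $K$ and satisfies $\int|x|\,d\nu\ge s$. Take $\nu_1=2\nu^+$ and $\nu_0=2\nu^-$. ∎

*Proof of Theorem 6.1.* All three cases use one family of functions. Let $\psi$ vanish outside $(0,1)$ and satisfy
$$\psi'(t)=\operatorname{sgn}(\sin2\pi t)\,|\sin2\pi t|^\gamma\qquad\text{on }[0,1].$$
Then $|\psi|\le1/2$. For $s\in(0,1)$ and small $b$, put $N=\lfloor(sb^\gamma)^\kappa/(2b)\rfloor$ and $\ell=Nb\le1/2$. Since $\gamma\kappa<1$, in each case below $N$ exceeds a positive power of $n$.

For a window $\mathcal W=(w,w+\ell)\subset[0,1]$ and numbers $s\le|\theta_j|\le1$, define
$$h_\theta(t)=\int_0^t\operatorname{dist}(u,\mathcal W)^\gamma\,du+b^{\gamma+1}\sum_{j=1}^N\theta_j\,\psi\Big(\frac{t-w}{b}-j+1\Big).$$
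Near each of $0$, $1/2$ and $1$, the function $\psi'$ is a sum of smooth multiples of one-sided $\gamma$th powers. The bumps do not overlap, so by scaling (H1) holds with a constant depending only on $\gamma$.

We have $\lambda\{t\in[0,1]:|\psi'|\le u\}\le\min\{1,u^{1/\gamma}\}\le u^\kappa$. Therefore
$$\lambda\{|h_\theta'|\le u\}\le2u^\kappa+\ell\big(u/(sb^\gamma)\big)^\kappa\le3u^\kappa.$$
Moreover, $D$ does not depend on $\theta$, and
$$D\ge\frac{4^{-\gamma-1}}{\gamma+1},\qquad V=D+b^{\gamma+1}\|\psi'\|_{L_1}\|\theta\|_1\le1,$$
where $\|\theta\|_1=\sum_j|\theta_j|$. Thus $h_\theta\in\mathcal H$ when $L\ge L_0(\gamma)$. By (2.1), the index is a decreasing function of $\|\theta\|_1$, and
$$|\mathrm I(h_\theta)-\mathrm I(h_{\theta'})|\ge cb^{\gamma+1}\big|\|\theta\|_1-\|\theta'\|_1\big|.\tag{6.1}$$

For a randomized or deterministic scheme, the law of the times does not depend on $h$. There are at least $1/(2\ell)$ disjoint windows, so we can choose $\mathcal W$ to contain at most $2n\ell$ times in expectation. For a sequential scheme we take any window.

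*Sequential and randomized times.* Take $s=1/2$, and compare $\theta_j\equiv1/2$ with $\theta'_j\equiv1$. By (6.1), the indices differ by at least $cb^{\gamma(1+\kappa)}$. By the chain rule, the Kullback–Leibler divergence between the two laws of $(\zeta,Y_1,\dots,Y_n)$ is
$$\frac1{2\sigma^2}\,\mathbf E_\theta\sum_i\big(h_\theta(t_i)-h_{\theta'}(t_i)\big)^2.$$
This is at most $nb^{2\gamma+2}/\sigma^2$ in the sequential case, and at most $nb^{2\gamma+2+\gamma\kappa}/\sigma^2$ in the randomized case.

Choose $b$ to make the respective bound equal to $1/8$. Then $b^{\gamma(1+\kappa)}\asymp\rho_n$. By Pinsker's inequality, the two error probabilities of any test sum to at least $3/4$. Applying this to the test that selects the index nearer to $\widehat{\mathrm I}$ proves the claim.

*Deterministic times.* Take $K=\lceil\log n\rceil$, $s=\beta/(12K)$ and $b^{2\gamma+3}=\sigma^2K/(20n)$. We can select $N'=\lceil N/2\rceil$ of the open bump intervals so that each contains at most $4nb$ times. Under prior $i\in\{0,1\}$, draw their coefficients independently from $\nu_i$, and set the remaining coefficients to $1$.

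In a selected interval, a sufficient statistic has law $\mathcal N(a\theta_j,1)$, where
$$a^2\le nb^{2\gamma+3}/\sigma^2=K/20.$$
Let $f_0,f_1$ be its densities under the two priors, and let $\varphi$ be the standard normal density. Then
$$\Big(\int|f_1-f_0|\Big)^2\le\int\frac{(f_1-f_0)^2}{\varphi}=\sum_{k>K}\frac{a^{2k}}{k!}\Big(\int x^k\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{k>K}(e/20)^k\le7^{-K}.$$
Since $N\le Cn^{1/3}$, the total variation distance between the two laws of all the data is at most $N7^{-K/2}=o(1)$.

The prior means of $\|\theta\|_1$ differ by at least $2sN'$. Under either prior, $\|\theta\|_1$ is within $sN'/2$ of its mean, except with probability at most $4/(s^2N')=o(1)$. By (6.1), the two priors therefore concentrate the index on intervals separated by at least
$$cb^{\gamma+1}sN'\asymp(sb^\gamma)^{1+\kappa}\asymp\rho_n^{\rm det}.$$
Suppose an estimator had error below half this gap with probability above $2/3$ for every $h\in\mathcal H$. It would yield a test whose error probabilities sum to at most $2/3+o(1)$, contradicting the total variation bound. ∎

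## 7 Summary and concluding notes

We have determined the minimax rate for estimating the index of increase under three ways of choosing the observation times, for all $\gamma>0$ and $0\le\kappa<1/\gamma$. Under the assumptions behind (1.1), the regular grid allows a gain of exactly the order $(\log n)^{(\gamma+3)/(2\gamma+3)}$. Randomizing the times improves the exponent to $\gamma/(2\gamma+2)$. Reacting to the data brings a further gain precisely when $\kappa>0$.

Two questions remain. First, the schemes of Section 4 use $\gamma$ and $\kappa$, and we have not determined the cost of adapting to them. Second, we have not found the exact rates for $\gamma\kappa\ge1$, although the upper bounds apply there with any margin exponent below $1/\gamma$. For example, if $h''$ is continuous and all zeros of $h'$ are simple, they give every exponent below $2/5$ on the regular grid, and every exponent below $1/2$ with sequential times.
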